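\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defas}{\coloneqq}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Limit-sure reachability in POMDPs with small memory:\\
an elementary proof of NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially observable Markov decision process (POMDP), an agent controls a
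random system whose state it sees only in part. The limit-sure reachability
problem asks whether the probability of missing a target can be made
arbitrarily small. Asadi, Chatterjee, Saona and Shafiee proved that this
problem is NP-complete for policies with a fixed amount of memory. Their proof,
like a later one for team games, rests on Puiseux series, the Tarski--Seidenberg
principle, spanning-forest formulas and minimum directed spanning trees. We give
a short proof that uses none of these. The odds of winning can be computed
without subtraction, so replacing every sum by a maximum changes them by at most
a constant factor. After taking logarithms, only linear inequalities remain.
\end{abstract}

\section{Introduction}

\paragraph{MDPs and POMDPs.}
In a Markov decision process (MDP), an agent repeatedly picks an action, and the
action and the current state determine the law of the next state. In a partially
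observable MDP (POMDP), each state carries an observation, and the agent is
shown the observation in place of the state~\cite{PT87}.

\paragraph{Reachability objectives and computational problems.}
The agent's goal is to visit a target state. One can ask whether it can succeed
with at least a given probability (the \emph{quantitative} problem), with
probability one (the \emph{almost-sure} problem), or with probabilities whose
supremum is one (the \emph{limit-sure} problem).

\paragraph{Previous results.}
For unrestricted policies, the almost-sure problem is
EXPTIME-complete~\cite{CDH10,BGB12}, and the other two problems are
undecidable~\cite{Paz71,GO10}.

\paragraph{Small-memory policies.}
A bound on the memory of the policy makes all three problems decidable. The
almost-sure problem becomes NP-complete~\cite{CCD16}, and the quantitative
problem becomes complete for the existential theory of the reals~\cite{JKPW21}.
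Asadi, Chatterjee, Saona and Shafiee~\cite{ACSS24} showed that the limit-sure
problem becomes NP-complete. The hard part is membership in NP, because a short
certificate has to account for an infinite sequence of policies.

\paragraph{Our contributions.}
We give an elementary proof of the theorem of~\cite{ACSS24}, together with its
extensions to bounded memory and to parity objectives. The upper bound consists
of three short lemmas. It quotes a single result, namely that a solvable system
of linear inequalities has a solution of polynomial size, and the earlier proofs
use this result too. Table~\ref{tab} compares the ingredients.

\begin{table}[ht]
\centering\small
\begin{tabular}{|L{2cm}|L{3.6cm}|L{3.4cm}|L{3.4cm}|}
\hline
Task & Asadi et al.~\cite{ACSS24} & Brice et al.~\cite{BHMST26}, with no opponent
& \textbf{This paper}\\
\hline\hline
Passing to the limit & Puiseux functions, Tarski--Seidenberg
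& Puiseux series, Tarski--Seidenberg
& $a+b$ is within a factor $2$ of $\max(a,b)$\\
\hline
Analysing the chain & Nested communicating classes, exit graphs
& Bottom components, forest formula & Substitution in linear equations\\
\hline
Size of the witness & Linear inequalities & Linear inequalities
& Linear inequalities\\
\hline
Checking the witness & Graph of classes, minimum directed spanning trees
& Minimum directed spanning trees & A fixed sequence of $\max$, $+$ and $-$\\
\hline
\end{tabular}
\caption{Ingredients of the NP upper bound.}
\label{tab}
\end{table}

\paragraph{Technical contributions.}
The earlier proofs first extract a one-parameter family of policies and then
study the asymptotics of its Markov chain. We treat all memoryless policies at
once. We describe a policy by positive weights and build one subtraction-free
circuit in these weights, which is unbounded exactly when the POMDP is
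limit-sure winning. Unboundedness of any such circuit is in NP, for a reason
that does not involve probability. The rank policies of~\cite{ACSS24} come out
as a corollary.

\paragraph{Related works.}
The closest work besides~\cite{ACSS24} is that of Brice, Henzinger, Montaseri,
Shafiee and Thejaswini~\cite{BHMST26} on team games. They keep the Puiseux
framework and replace the communicating classes by a comparison of two minimum
spanning forests. That part of their argument carries over to POMDPs, and it is
the simplest earlier route that we know. They also handle an adversary, which we
do not.

Each of our tools is known, and our contribution is to combine them into a proof
of this theorem. Adding a small stopping probability is the usual device of
discounting. Subtraction-free elimination of states is due to Grassmann, Taksar
and Heyman~\cite{GTH85}. State elimination has been applied to parametric Markov
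chains~\cite{Daws04}, to floating-point strategies in order to approximate
values~\cite{FM13,BIT24}, and to leading terms in order to evaluate a given
monomial family of strategies~\cite[Section~2.2]{Rec26}. Fomin, Grigoriev and
Koshevoy~\cite{FGK16} use a similar elimination to build subtraction-free
circuits for spanning trees. The passage from $(+,\times,/)$ to $(\max,+,-)$ is
known as tropicalization or Maslov dequantization~\cite{Viro01}. The lower bound
is the known hidden-clause reduction, see~\cite{PT87}
and~\cite[Section~4.1]{BIT24}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the probability distributions
on a finite set $X$. For $r\in\RR^d$, we write $e^r=(e^{r_1},\dots,e^{r_d})$.
The \emph{size} of a rational object is the length of its binary encoding.

\paragraph{POMDPs.}
A POMDP $P=(\S,\A,\delta,\Z,o,s_0)$ has finite sets $\S$, $\A$ and $\Z$ of
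states, actions and observations, a transition function
$\delta\colon\S\times\A\to\Delta(\S)$ with rational values, an observation
function $o\colon\S\to\Z$, and an initial state $s_0$.

\paragraph{Policies.}
A policy $\sigma\colon\Z\times(\A\times\Z)^*\to\Delta(\A)$ draws the next action
as a function of the observations and actions so far. It induces a probability
measure $\PP^\sigma$ on the plays that start at $s_0$.

\paragraph{Policies with memory.}
A policy with memory $m\ge1$ is given by an action function
$\alpha\colon[m]\times\Z\to\Delta(\A)$ and an update function
$\beta\colon[m]\times\Z\times\A\to[m]$. The memory starts at~$1$. With memory
$\mu$ and observation $z$, the policy draws $a$ from $\alpha(\mu,z)$ and changes
its memory to $\beta(\mu,z,a)$. These policies form the set $\Sigma_m$. The
policies in $\Sigma_1$ are called \emph{memoryless}, and we view them as maps
$\sigma\colon\Z\to\Delta(\A)$.

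\paragraph{Reachability objective and value.}
For a target state $\top$, let $\Reach(\top)$ be the event that the play visits
$\top$, and let
\[
\val_m(P)\defas\sup_{\sigma\in\Sigma_m}\PP^\sigma(\Reach(\top)).
\]
A set of targets reduces to a single one: add a fresh state $\top$, and let
every action lead from each old target to $\top$. In particular, we may assume
that $s_0\ne\top$.

\paragraph{Limit-sure winning.}
We call $P$ \emph{limit-sure winning with memory $m$} if $\val_m(P)=1$.

\section{Computational Complexity}

We start with an example from~\cite{ACSS24}, which shows why it helps to look at
the odds $p/(1-p)$ of a winning probability $p$.

\begin{example}[Waiting and committing]\label{ex}
There is one observation, and the actions are \emph{wait} and \emph{commit}. At
$s_0$, waiting moves to $s_1$ or stays, each with probability $1/2$, and
committing moves to a losing sink. At $s_1$, waiting stays and committing moves
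to $\top$. No memoryless policy wins with probability one. If the agent waits
and commits in the ratio $x_1:x_2$, with $x_1,x_2>0$, then its odds of winning
are $x_1/(2x_2)$. This function is unbounded, so $\val_1(P)=1$.
\end{example}

\begin{theorem}[{\cite[Theorem~1]{ACSS24}}]\label{thm:main}
Given a POMDP $P$ with a target state, it is NP-complete to decide whether
$\val_1(P)=1$.
\end{theorem}

We recall two definitions and one standard fact, prove the upper and the lower
bound, and then derive the extensions.

\subsection{Previous Concepts}

\paragraph{Subtraction-free circuits.}
A \emph{subtraction-free circuit} is a finite list of \emph{gates}, one of which
is the output. The first $d$ gates are the variables $x_1,\dots,x_d$. Every
other gate is a positive constant, or the sum, product or quotient of two
earlier gates. Each gate $g$ thus computes a function
$g\colon(0,\infty)^d\to(0,\infty)$.

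\paragraph{Tropicalization.}
To each gate $g$ we attach a function $\hat g\colon\RR^d\to\RR$. We put
$\hat g(r)=r_i$ if $g$ is the variable $x_i$, and $\hat g(r)=0$ if $g$ is a
constant. For the other gates,
\[
\hat g=\max(\hat h,\hat k)\ \text{ if } g=h+k,\qquad
\hat g=\hat h+\hat k\ \text{ if } g=hk,\qquad
\hat g=\hat h-\hat k\ \text{ if } g=h/k.
\]
For $r\in\ZZ^d$, these rules compute all the values $\hat g(r)$ in polynomial
time, because each gate at most doubles the largest absolute value so far.

\paragraph{Linear inequalities.}
We use the following consequence of Cramer's rule.

\begin{theorem}[{\cite[Theorem~10.1]{Sch86}}]\label{thm:lp}
If a system $My\le b$ with rational coefficients has a real solution, then it
has a rational solution whose size is polynomial in the sizes of $M$ and $b$.
\end{theorem}

\subsection{Upper Bound}

The proof has three steps.
\begin{enumerate}
\item Memoryless policies are replaced by vectors of positive weights
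(Lemma~\ref{lem:walk}).
\item The odds of winning are computed from the weights by a subtraction-free
circuit (Lemma~\ref{lem:circuit}).
\item An unbounded subtraction-free circuit has a short witness of unboundedness
(Lemma~\ref{lem:trop}).
\end{enumerate}

\paragraph{The weighted walk.}
Add a new state $\bot\notin\S$. For $x\in(0,\infty)^{\Z\times\A}$ and
$s\in\S\setminus\{\top\}$, define
\begin{equation}\label{eq:weights}
w(s,t)\defas\sum_{a\in\A}x_{o(s),a}\,\delta(s,a)(t)\quad\text{for } t\in\S,
\qquad w(s,\bot)\defas1.
\end{equation}
Consider the random walk that moves from $s$ to $t$ with probability
proportional to $w(s,t)$, and stops at $\top$ and at $\bot$. Let $p_x(s)$ be the
probability that it reaches $\top$ from $s$, so that $p_x(\top)=1$ and
$p_x(\bot)=0$. The edges to $\bot$ will keep all our denominators positive. They
do not affect the value, because $x$ may be large.

\begin{lemma}\label{lem:walk}
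We have $\sup_x p_x(s_0)=\val_1(P)$.
\end{lemma}

\begin{proof}
Given $x$, let $X_z\defas\sum_a x_{z,a}$, and define the memoryless policy
$\sigma_x(z)(a)\defas x_{z,a}/X_z$. A move from $s\ne\top$ to $t\in\S$ has
probability $w(s,t)/(X_{o(s)}+1)$ in the walk, and probability
$w(s,t)/X_{o(s)}$ under $\sigma_x$. Summing over the paths from $s_0$ that end
at their first visit to $\top$ gives
\begin{equation}\label{eq:dominate}
p_x(s_0)\le\PP^{\sigma_x}(\Reach(\top))\le\val_1(P).
\end{equation}

Conversely, given a memoryless policy $\sigma$, take
$x_{z,a}\defas1+K\sigma(z)(a)$. As $K\to\infty$, the probability of each move of
the walk tends to its probability under $\sigma$. For fixed $N$, the same
therefore holds for the probability of reaching $\top$ within $N$ steps. Hence
$\sup_x p_x(s_0)\ge\PP^\sigma(\top\text{ is reached within $N$ steps})$. Letting
$N\to\infty$ gives $\sup_x p_x(s_0)\ge\PP^\sigma(\Reach(\top))$.
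\end{proof}

Next we compute the odds by eliminating states one at a time, as
in~\cite{GTH85}. No subtraction occurs, because we divide by the total weight
that leaves a state, and never by one minus the probability of its loop.

\begin{lemma}\label{lem:circuit}
We have $p_x(s_0)<1$ for all $x$. Given $P$, we can in polynomial time either
find that the function
\[
f(x)\defas\frac{p_x(s_0)}{1-p_x(s_0)}
\]
is identically zero, or construct a subtraction-free circuit with output $f$.
\end{lemma}

\begin{proof}
Write $p=p_x$. We maintain a set of states $R\supseteq\{s_0,\top,\bot\}$ and
nonnegative weights such that, for every $s\in R\setminus\{\top,\bot\}$,
\begin{equation}\label{eq:inv}
\sum_{t\in R}w(s,t)\bigl(p(t)-p(s)\bigr)=0
\qquad\text{and}\qquad w(s,\bot)\ge1.
\end{equation}
Initially $R=\S\cup\{\bot\}$, the weights are those of~\eqref{eq:weights},
and~\eqref{eq:inv} follows by conditioning on the first move of the walk.

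Let $u\in R\setminus\{s_0,\top,\bot\}$. Put $R'\defas R\setminus\{u\}$ and
$W\defas\sum_{t\in R'}w(u,t)\ge1$. The equation for $u$ says that
$Wp(u)=\sum_{t\in R'}w(u,t)p(t)$. So, for every $s$,
\[
p(u)-p(s)=\sum_{t\in R'}\frac{w(u,t)}{W}\bigl(p(t)-p(s)\bigr).
\]
Substituting this into the equation for $s$ shows that~\eqref{eq:inv} holds for
$R'$ with the weights
\[
w'(s,t)\defas w(s,t)+\frac{w(s,u)\,w(u,t)}{W}.
\]
Remove states in this way, in a fixed order, until $R=\{s_0,\top,\bot\}$. The
one remaining equation is $w(s_0,\top)(1-p(s_0))=w(s_0,\bot)\,p(s_0)$, with
$w(s_0,\bot)\ge1$. Hence $p(s_0)<1$ and $f(x)=w(s_0,\top)/w(s_0,\bot)$.

We have computed $f(x)$ from $x$ and nonnegative constants by a sequence of
$O(|\S|^2|\A|+|\S|^3)$ additions, multiplications and divisions. The sequence
does not depend on $x$, and every denominator is at least $1$. To get rid of the
constant $0$, go through the operations in order and simplify by the rules
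$0+g=g+0=g$ and $0\cdot g=g\cdot0=0/g=0$. Either the output becomes $0$, or we
are left with a subtraction-free circuit.
\end{proof}

The last step holds for every subtraction-free circuit. On a logarithmic scale,
the circuit stays within a bounded distance of its tropicalization, which is
piecewise linear and positively homogeneous.

\begin{lemma}\label{lem:trop}
The output $f$ of a subtraction-free circuit is unbounded on $(0,\infty)^d$ if
and only if $\hat f(r)\ge1$ for some $r\in\RR^d$. In that case, $r$ can be
chosen in $\ZZ^d$ and of size polynomial in the number of gates.
\end{lemma}

\begin{proof}
For every gate $g$ there is a constant $C_g$ such that, for all $r\in\RR^d$ and
$\lambda>0$,
\begin{equation}\label{eq:trop}
\bigl|\ln g(e^r)-\hat g(r)\bigr|\le C_g
\qquad\text{and}\qquad \hat g(\lambda r)=\lambda\,\hat g(r).
\end{equation}
Both claims follow by induction over the gates, the second directly from the
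definition. For the first, take $C_g=0$ for a variable, $C_g=|\ln c|$ for a
constant $c$, and $C_g=C_h+C_k$ for $g=hk$ and for $g=h/k$. For $g=h+k$ we can
take $C_g=\max(C_h,C_k)+\ln2$, because $\max(h,k)\le h+k\le2\max(h,k)$. By the
first claim, $f$ is unbounded if and only if $\hat f$ is unbounded above. By the
second, this happens if and only if $\hat f(r)\ge1$ for some $r$.

Now fix such an $r$. Consider the following linear system, with one unknown
$y_g$ for each gate $g$:
\begin{itemize}
\item $y_g=0$ if $g$ is a constant;
\item $y_g=y_h+y_k$ if $g=hk$, and $y_g=y_h-y_k$ if $g=h/k$;
\item $y_g=y_h\ge y_k$ if $g=h+k$, the summands being named so that
$\hat h(r)\ge\hat k(r)$;
\item $y_f\ge1$.
\end{itemize}
It has the solution $y_g=\hat g(r)$, so by Theorem~\ref{thm:lp} it has a
rational solution of polynomial size. Multiplying by the product of the
denominators gives an integer solution $y$ of polynomial size. Let $r'$ be the
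restriction of $y$ to the variable gates. By induction, $\hat g(r')=y_g$ for
every gate $g$. In particular, $\hat f(r')\ge1$.
\end{proof}

\begin{proposition}\label{prop:upper}
Deciding whether $\val_1(P)=1$ is in NP.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:walk}, $\val_1(P)=1$ if and only if the function $f$ of
Lemma~\ref{lem:circuit} is unbounded. Reject if $f$ is identically zero.
Otherwise construct its circuit, guess an integer vector $r$ of polynomial size,
and accept if and only if $\hat f(r)\ge1$. This is correct by
Lemma~\ref{lem:trop}.
\end{proof}

For the POMDP of Example~\ref{ex}, now with the edges to $\bot$, eliminating the
sink and $s_1$ gives
\[
f(x)=\frac{x_1x_2}{x_1+2(1+x_2)^2},\qquad
\hat f(r)=r_1+r_2-\max(r_1,\,2r_2,\,0),
\]
and $r=(2,1)$ is a witness.

\subsection{Lower Bound}

We use the hidden-clause reduction~\cite{PT87,BIT24}. Memory does not help the
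agent in this construction, so one argument covers every memory bound.

\begin{proposition}\label{prop:lower}
For every $m\ge1$, deciding whether $\val_m(P)=1$ is NP-hard.
\end{proposition}

\begin{proof}
Take an instance of 3-SAT with variables $v_1,\dots,v_n$ and clauses
$D_1,\dots,D_\ell$. We build the following POMDP with actions $0$ and $1$.
\begin{itemize}
\item The states are $s_0$, $\top$ and the pairs $(j,i)\in[\ell]\times[n+1]$.
Their observations are $0$, $\top$ and $i$, respectively.
\item From $s_0$, both actions lead to $(j,1)$ for a uniformly random
$j\in[\ell]$.
\item From $(j,i)$ with $i\le n$, action $b$ leads to $\top$ if setting $v_i=b$
makes a literal of $D_j$ true, and to $(j,i+1)$ otherwise.
\item The states $\top$ and $(j,n+1)$ are absorbing.
\end{itemize}
If $(b_1,\dots,b_n)$ is a satisfying assignment, then a memoryless policy that
plays $b_i$ on each observation $i\in[n]$ reaches $\top$ with probability one.

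Suppose that there is no satisfying assignment, and let $\sigma$ be any policy.
For $i=0,\dots,n$ in turn, choose an action $b_i$ to which $\sigma$ gives
probability at least $1/2$ after the history $(0,b_0,\dots,i-1,b_{i-1},i)$. The
assignment $(b_1,\dots,b_n)$ falsifies some clause $D_j$. With probability at
least $2^{-n-1}/\ell$, the play selects this $j$ and uses the actions
$b_0,\dots,b_n$, and it is then absorbed in $(j,n+1)$. This bound does not
depend on $\sigma$, so $\val_m(P)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:upper} with Proposition~\ref{prop:lower} for
$m=1$.
\end{proof}

\subsection{Extensions}

We now recover three further results of~\cite{ACSS24}. The first concerns
policies with memory.

\begin{corollary}\label{cor:memory}
Deciding whether $\val_m(P)=1$ is NP-complete for every fixed $m\ge1$, and also
when $m$ is given in unary as part of the input.
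\end{corollary}

\begin{proof}
Hardness is Proposition~\ref{prop:lower}. For membership we use the product
construction, as in~\cite{ACSS24}. For an update function $\beta$, let $P_\beta$
have the states $\S\times[m]$, the initial state $(s_0,1)$ and the targets
$\{\top\}\times[m]$. The state $(s,\mu)$ has observation $(o(s),\mu)$, and
action $a$ moves it to $(t,\beta(\mu,o(s),a))$ with probability
$\delta(s,a)(t)$. The memoryless policies of $P_\beta$ are exactly the action
functions $\alpha$, and $\alpha$ wins in $P_\beta$ with the same probability as
$(\alpha,\beta)$ wins in $P$. There are finitely many update functions, so
$\val_m(P)=\max_\beta\val_1(P_\beta)$. Guess $\beta$ and apply
Proposition~\ref{prop:upper}.
\end{proof}

In a \emph{parity objective}, each state has a positive integer priority, and a
play is won if the least priority that occurs infinitely often is even.

\begin{corollary}\label{cor:parity}
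Corollary~\ref{cor:memory} also holds for parity objectives.
\end{corollary}

\begin{proof}
For hardness, give priority $2$ to the absorbing target in
Proposition~\ref{prop:lower}, and priority $1$ to all other states. For
membership, the product above reduces the problem to $m=1$. The \emph{support}
of a memoryless policy $\sigma$ is $\{(z,a):\sigma(z)(a)>0\}$. There are
finitely many supports, so the value is one if and only if, for some support
$B$, the supremum over the policies with support exactly $B$ is one. Guess $B$.
The Markov chains of these policies share one graph. Each of the policies
therefore wins with the probability of reaching one and the same set, namely the
union of the bottom strongly connected components whose least priority is even.
Compute this set and make it the target.

Now keep only the variables $x_{z,a}$ with $(z,a)\in B$, and replace the others
by $0$ in~\eqref{eq:weights}. Then $\sigma_x$ has support $B$, so the proof of
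Lemma~\ref{lem:walk} shows that $\sup_x p_x(s_0)$ is the supremum over the
policies with support $B$. Lemmas~\ref{lem:circuit} and~\ref{lem:trop} apply
unchanged.
\end{proof}

Finally, our witness can be read as a \emph{rank policy}.

\begin{corollary}\label{cor:rank}
If $\val_1(P)=1$, then there are nonnegative integers $\rho_{z,a}$ of polynomial
size such that the memoryless policy with $\sigma_\eps(z)(a)$ proportional to
$\eps^{\rho_{z,a}}$ reaches $\top$ with probability $1-O(\eps)$ as $\eps\to0^+$.
\end{corollary}

\begin{proof}
Take the integer vector $r$ of Lemma~\ref{lem:trop}, let $r^*$ be its largest
entry, and put $\rho_{z,a}\defas r^*-r_{z,a}$. For $0<\eps<1$ and
$x_{z,a}\defas\eps^{-r_{z,a}}$, we have $\sigma_\eps=\sigma_x$.
Applying~\eqref{eq:trop} with $\lambda=\ln(1/\eps)$ gives
$f(x)\ge e^{-C_f}/\eps$. By~\eqref{eq:dominate}, the policy $\sigma_\eps$ misses
$\top$ with probability at most $1-p_x(s_0)=1/(1+f(x))\le e^{C_f}\eps$.
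\end{proof}

\section{Conclusion and Future Work}

Limit-sure winning under memoryless policies amounts to the unboundedness of a
subtraction-free circuit, and membership in NP follows from this alone. With one
unknown per gate, the condition $\hat f(r)\ge1$ is a formula of linear real
arithmetic with $O(|\S|^2|\A|+|\S|^3)$ atoms, so it can be passed directly to an
SMT solver. Encodings for existing solvers were proposed as future work
in~\cite{ACSS24}. We have not tested how this one performs in practice.

\end{document}
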